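\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Stability of nonlinear filters in Gaussian noise with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear filter for a stationary signal observed in independent
Gaussian noise with stationary increments and spectral density $f$. The
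filter is called stable if it forgets, in mean total variation, every
absolutely continuous change of the prior. We prove stability for all
absolutely regular signals that satisfy a local Cameron--Martin condition,
provided that $1/f$ is locally integrable up to a term $o(1/|\lambda|)$ at
the origin. This includes fractional Brownian noise of every Hurst index.
The order $|\lambda|$ is critical. Suppose that $f$ is bounded, is bounded
away from zero outside each neighborhood of the origin, and satisfies
$f(\lambda)/|\lambda|\to c$ as $\lambda\to0$. Then all absolutely regular
signals with bounded sensors have stable filters if and only if $c=\infty$.
For a uniformly ergodic flip-flop that emits a pulse of unit area at each
switch, the filter is stable if $c>1/(8\pi)$, and it is unstable for
sufficiently short pulses if $c<1/(8\pi)$. Thus memory in a scalar
observation noise can produce a phase transition in the filter.
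\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Let $(V(t))_{t\in\R}$ be a centered continuous Gaussian process with
stationary increments such that $V(0)=0$ and
\begin{equation}\label{eq:1.1}
\E[V(t)^2]=\frac1{2\pi}\int_{\R}\frac{|e^{i\lambda t}-1|^2}{\lambda^2}
f(\lambda)\,d\lambda\qquad(t\in\R).
\end{equation}
The even function $f\ge0$ is the \textit{spectral density}, and it describes
the memory of $V$. Brownian motion has $f=1$. Fractional Brownian motion
with Hurst index $H\in(0,1)$ has $f(\lambda)=c_H|\lambda|^{1-2H}$. Inoue,
Nakano and Anh \cite{INA} considered the noise
\begin{equation}\label{eq:1.2}
V(t)=W(t)-\int_0^t\!\!\int_{-\infty}^s pe^{-(p+q)(s-u)}dW(u)\,ds,\qquad
f(\lambda)=\frac{\lambda^2+q^2}{\lambda^2+(p+q)^2},
\end{equation}
where $W$ is a Brownian motion, $q>0$ and $p>-q$. They obtained equations
of Kalman--Bucy type for linear systems driven by such noises.

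We ask which kinds of memory allow a filter to recover from a wrong prior.
The signal is a stationary c\`adl\`ag process $(X(t))_{t\in\R}$ with values
in a Polish space, independent of $V$. The observation is
\begin{equation}\label{eq:1.3}
Y(t)=\int_0^tS(s)\,ds+V(t),\qquad S(t)=h(X(t)),
\end{equation}
where the \textit{sensor} $h$ is a real Borel function and $S$ is locally
square integrable. Let $\cY_t=\sigma(Y(s):0\le s\le t)$. For a probability
measure $\Q\ll\PP$, put
\[
\pi_t=\PP(X(t)\in\cdot\,|\,\cY_t),\qquad
\pi^{\Q}_t=\Q(X(t)\in\cdot\,|\,\cY_t).
\]
We say that the filter is \textit{stable} if
\begin{equation}\label{eq:1.4}
\lim_{t\to\infty}\E_{\Q}\|\pi_t^{\Q}-\pi_t\|=0
\qquad\text{for every }\Q\ll\PP,
\end{equation}
where $\|\mu\|=\sup_{|\psi|\le1}|\int\psi\,d\mu|$.

We assume that the signal itself forgets its past, in the following sense.
Let $2\beta(\ell)$ be the norm of the difference between the joint law of
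$X|_{(-\infty,0]}$ and $X|_{[\ell,\infty)}$ and the product of their laws.
The signal is \textit{absolutely regular} if $\beta(\ell)\to0$ as
$\ell\to\infty$. For a Markov process with transition function $P_t$ and
invariant law $\mu$, this means that
$\int\|P_t(x,\cdot)-\mu\|\,\mu(dx)\to0$.

For white noise, the problem goes back to Blackwell \cite{Bl} and Kunita
\cite{Ku}. A gap in Kunita's argument was found in \cite{BCL}, and stability
for absolutely regular Markov signals was proved by van Handel \cite{vH1}.
Tong and van Handel \cite{TvH} extended the theory to infinite-dimensional
signals and to absolutely regular signal--observation pairs with
nondegenerate observations. A trivial tail $\sigma$-field of the signal is
not enough \cite{vH3}. Rebeschini and van Handel \cite{RvH} found a phase
transition between stability and instability in a model with infinitely
many observation channels. Fractional noise with $H\ne1/2$ lies outside
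this theory: by self-similarity, the dependence between its increments on
$(-\infty,0]$ and on $[\ell,\infty)$ does not decrease with $\ell$.
Nonlinear filtering equations for such noises are available
\cite{CD,KLR,CCI}, and the long-time error of the scalar linear filter was
determined in \cite{KL,ACKM}. We are not aware of an earlier stability
theorem for nonlinear filters with fractional observation noise.

Our first main result (Theorem \ref{thm:3.4}) says that the filter of every
absolutely regular signal is stable if, for each $b>0$, the function
$(1/f(\lambda)-b/|\lambda|)_+$ is locally integrable, and if a
Cameron--Martin condition holds at high frequencies. The precise hypothesis
is Condition $(N_b)$ of Section \ref{sec:2}. It requires no smoothness of
$f$ and no rate of decay of the correlations. For example, the theorem
applies to all irreducible finite Markov chains observed in the noise
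(\ref{eq:1.2}), or in fractional Brownian noise with any $H\in(0,1)$, at
every noise level.

Our second main result shows where this ends. We consider the noises that
satisfy, for some $c\in[0,\infty]$,
\begin{equation}\label{eq:1.5}
\sup f<\infty,\qquad \inf_{|\lambda|\ge\delta}f(\lambda)>0\quad(\delta>0),
\qquad \lim_{\lambda\to0}\frac{f(\lambda)}{|\lambda|}=c .
\end{equation}
When $0<c<\infty$, the variance of $V(t)$ grows logarithmically. The signal
is a flip-flop, that is, a bit which changes at the points of a renewal
process and emits a pulse of unit area at each change. We prove that its
filter is stable if $c>1/(8\pi)$, and that it is unstable for sufficiently
short pulses if $c<1/(8\pi)$ (Theorem \ref{thm:4.1}). Consequently, a noise
in the class (\ref{eq:1.5}) gives stable filters for all absolutely regular
signals and bounded sensors exactly when $c=\infty$ (Corollary
\ref{cor:4.2}). For $0<c<\infty$ and short pulses, the flip-flop has a
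unique critical noise level, and we compute its limit as the pulse length
tends to zero (Corollary \ref{cor:4.3}). A superposition of the noises
(\ref{eq:1.2}) at the boundary value $q=0$ provides an example.

The proof of stability has two steps. First, information about the noise
is always forgotten. This step is close in spirit to the observability
argument of \cite{vH2}. Second, the signal can be cut at a random time and
continued by an independent copy with only a small change in the law of the
observations. This turns information about the past of the signal into
information about the noise. Placing a defect at random is Landau's
argument for one-dimensional spin systems (see \cite{SS}). Here the
resulting likelihood ratio is a Gaussian multiplicative chaos
\cite{Ka,Sh}, and Kahane's threshold gives the constant $1/(8\pi)$.

The flip-flop is a version of Blackwell's parity example \cite{Bl}. To
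prove instability we compare two independent samples from the conditional
law, as Garban and Sep\'ulveda \cite{GS} do for the two-dimensional free
field. We then use a multiscale argument in the tradition of Fr\"ohlich and
Spencer \cite{FS}, organized as a count of trees (cf.\ \cite{Ra}). It
reaches the same constant from the other side.

Section \ref{sec:2} contains the facts about the noise, including the
estimate for a randomly placed pulse. Section \ref{sec:3} proves the
stability theorems. Section \ref{sec:4} treats the flip-flop and the phase
transition, and Section \ref{sec:5} supplies the multiscale estimate used
there.

\section{Observation noise with memory}\label{sec:2}

We write $\widehat k(\lambda)=\int e^{-i\lambda t}k(t)\,dt$ and
$Ik(t)=\int_0^tk(s)\,ds$. A real function $k\in L^2(\R)$ is
\textit{balanced} if it has compact support and $\int k=0$. The logarithmic
energy of two balanced functions is
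\begin{equation}\label{eq:2.1}
\cE(k,k')=-\iint\log|x-y|\,k(x)k'(y)\,dx\,dy
=\frac12\int_{\R}\widehat k(\lambda)\overline{\widehat{k'}(\lambda)}\,
\frac{d\lambda}{|\lambda|}.
\end{equation}

A \textit{weight} is an even function $w\ge1$ with
$\int w(\lambda)(1+\lambda^2)^{-1}d\lambda<\infty$. Let $H_w$ be the
separable Hilbert space of real $k\in L^2(\R)$ such that
\[
\|k\|_w^2=\frac1{2\pi}\int_{\R}|\widehat k(\lambda)|^2w(\lambda)\,d\lambda<\infty .
\]
It contains the indicators of bounded intervals. For $b\ge0$, we use the
following hypothesis.

\medskip\noindent
\textbf{Condition $(N_b)$.} There is a weight $w$ such that
\[
\frac1{f(\lambda)}\le\frac b{|\lambda|}+w(\lambda)\quad\text{a.e.},
\]
and $S1_J\in H_w$ almost surely for every bounded interval $J$.

\begin{ex}\label{ex:2.1}
(a) Suppose that $f$ is bounded away from zero for large $|\lambda|$ and
that $(1/f-b/|\lambda|)_+$ is locally integrable. Then $(N_b)$ holds for
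every locally square integrable $S$, with $w=1+(1/f-b/|\lambda|)_+$. Indeed,
$\widehat{S1_J}$ is bounded and square integrable. Thus (\ref{eq:1.2}) and
fractional Brownian motion with $H\le1/2$ satisfy $(N_0)$, and
(\ref{eq:1.5}) implies $(N_b)$ for all $b>1/c$.

(b) For fractional Brownian motion with $H>1/2$, take $w=1+1/f$. Then
$(N_0)$ holds if each $S1_J$ lies in the Sobolev space of order $H-1/2$.
This order is less than $1/2$. Hence it suffices that $S$ be locally of
bounded variation, or locally H\"older continuous of every order below
$1/2$. This covers finite Markov chains, and diffusions with locally
bounded coefficients and a locally Lipschitz sensor.
\end{ex}

\begin{lem}\label{lem:2.2}
Assume $(N_b)$ for some $b\ge0$.
\begin{enumerate}
\item[(i)] For balanced $k\in H_w$, the law of $V+Ik$ has the density
$\exp\{G(k)-\frac12\E[G(k)^2]\}$ with respect to the law of $V$. Here
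$G(k)$ belongs to the Gaussian space of $V$, and
\[
\E[G(k)G(k')]=\frac1{2\pi}\int_{\R}\widehat k\,\overline{\widehat{k'}}\,
\frac{d\lambda}{f}.
\]
\item[(ii)] For compactly supported $k\in H_w$, the restrictions of $V+Ik$
and $V$ to $[0,\infty)$ have equivalent laws. The same holds on
$(-\infty,0]$.
\item[(iii)] The closed linear span of the increments of $V$ on
$[s,\infty)$ decreases to $\{0\}$ as $s\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
The map $V(t)-V(s)\mapsto\widehat{1_{(s,t]}}$ identifies the Gaussian space
of $V$ with the Hermitian functions in $L^2(f\,d\lambda/2\pi)$. If
$k\in H_w$ is balanced, then $\widehat k/f$ belongs to this space. Let
$G(k)$ be the corresponding variable. Parseval's identity gives
$\E[G(k)V(t)]=Ik(t)$, so (i) is the Cameron--Martin formula.

For (ii), apply (i) to $k-(\int k)1_{[-1,0]}$ or to $k-(\int k)1_{[0,1]}$.

For (iii), the stationary process $\int_t^\infty e^{-(u-t)}dV(u)$, $t\in\R$,
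has the same closed spans on the half-lines $[s,\infty)$ as the increments
of $V$. Its spectral density is $f/(1+\lambda^2)$. Since
$\log(1/f)\le\log(1+b/|\lambda|)+w$, we have
$\int(1+\lambda^2)^{-1}\log f\,d\lambda>-\infty$. By Krein's criterion
\cite{DM}, this process is purely nondeterministic in both directions of
time.
\end{proof}

We recall two results of Kahane \cite{Ka} (see also \cite{RV}). For a
centered Gaussian field $G$ with bounded, piecewise continuous covariance on
a finite union of intervals, and a probability measure $\nu$ on that set,
put
\[
Z(G)=\int\exp\{G(x)-\tfrac12\E[G(x)^2]\}\,\nu(dx).
\]
The first result is the convexity inequality. If the covariance of $G$ is
pointwise at most that of $G'$, then $\E F(Z(G))\le\E F(Z(G'))$ for every
convex $F$ of polynomial growth. For the second, let $\nu$ be Lebesgue
measure on $[0,1]$, and let $\Phi_L$, $L\ge1$, have the covariance
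\begin{equation}\label{eq:2.2}
\int_{1/L}^1\Bigl(1-\frac{|x-y|}r\Bigr)_+\frac{dr}r
\ \ge\ \log\frac1{|x-y|\vee L^{-1}}-1 .
\end{equation}
Then the family $\{Z(\gamma\Phi_L):L\ge1\}$ is uniformly integrable
whenever $\gamma^2<2$.

The next proposition shows that the noise hides a pulse of small enough
area, if the pulse is placed at a suitable random time.

\begin{prop}\label{prop:2.3}
Assume $(N_b)$, and let $a\ge0$ satisfy $a^2b<2\pi$. Let $\cK$ be a compact
subset of $H_w$ whose elements are supported in $[0,\ell]$ and satisfy
$|\int k|\le a$. For all $\eta,m_0>0$ there is a probability $(p_m)$,
carried by finitely many integers $m\ge m_0$, such that
\begin{equation}\label{eq:2.3}
\Bigl\|\sum_mp_m\,\mathrm{Law}\bigl(V+I[k_m(\cdot-m)]\bigr)
-\mathrm{Law}(V)\Bigr\|\le\eta
\end{equation}
for every choice of $k_m\in\cK$. The laws are those of the restrictions to
$[0,\infty)$.
\end{prop}

\begin{proof}
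Adding an independent noise cannot increase the left side of
(\ref{eq:2.3}). We may therefore assume that $1/f=b/|\lambda|+w$. Then
\begin{equation}\label{eq:2.4}
\E[G(k)G(k')]=\langle k,k'\rangle_w+\frac b\pi\,\cE(k,k').
\end{equation}
Let $n$ and $L\ge\max(m_0,\ell,6)$ be integers, and put $L_i=L^i$. We choose
$i$ uniformly from $\{1,\dots,n\}$ and then $m$ uniformly from
$\{L_i,\dots,2L_i-1\}$. This defines $(p_m)$. Put $a_m=\int k_m$ and
\[
u_i=L_i^{-1}1_{[-2L_i,-L_i]},\qquad
\widetilde k_m=k_m(\cdot-m)-a_mu_i,\qquad G_m=G(\widetilde k_m).
\]
The function $\widetilde k_m$ is balanced and agrees with $k_m(\cdot-m)$ on
$[0,\infty)$. By Lemma \ref{lem:2.2}, the left side of (\ref{eq:2.3}) is at
most $\E|Z-1|$, where
\[
Z=\sum_mp_m\exp\{G_m-\tfrac12\E[G_m^2]\}.
\]

We estimate the covariance of $G_m$ and $G_{m'}$, where $m$ and $m'$ belong
to the scales $i$ and $i'$. The constants below do not depend on $n$, $L$
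or the choice of the $k_m$.

The first term of (\ref{eq:2.4}) is bounded. For $i\ne i'$ it tends to zero
uniformly as $L\to\infty$. Indeed, $\|u_i\|_w\to0$ by dominated
convergence, $|m-m'|\ge L^2-2L$, and the Riemann--Lebesgue lemma holds
uniformly on the compact set $\cK\times\cK$.

We turn to the second term. If $i<i'$, then $\widetilde k_m$ is supported
in $[-3L_i,3L_i]$ and has integral zero, while $\widetilde k_{m'}$ is
supported in $\{|y|\ge LL_i\}$. Hence
$|\cE(\widetilde k_m,\widetilde k_{m'})|\le C/L$. If $i=i'$, we may replace
$\log|x-y|$ by $\log(|x-y|/L_i)$ in (\ref{eq:2.1}). The terms that involve
$u_i$ are then bounded. The function $\log(|x-y+d|/(1\vee|d|))$ is bounded
in $L^2([0,\ell]^2)$, uniformly in $d\in\R$. Therefore
\[
\cE(\widetilde k_m,\widetilde k_{m'})
\le a_ma_{m'}\log\frac{L_i}{1\vee|m-m'|}+C .
\]
The logarithm here is nonnegative. With $\gamma^2=a^2b/\pi<2$, we obtain
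\begin{equation}\label{eq:2.5}
\E[G_mG_{m'}]\le\theta_L+1_{\{i=i'\}}
\Bigl(C+\gamma^2\log\frac{L_i}{1\vee|m-m'|}\Bigr),
\end{equation}
where $0\le\theta_L\to0$ as $L\to\infty$.

Regard $(G_m)$ as a field on $\{1,\dots,n\}\times[0,1)$ by putting
$m=L_i+\lfloor L_ix\rfloor$. Two points $x,y$ of the same scale satisfy
$|x-y|\vee L_i^{-1}\le2(1\vee|m-m'|)/L_i$. By (\ref{eq:2.2}) and
(\ref{eq:2.5}), the covariance of this field is at most that of
\[
\sqrt{\theta_L}\,\xi_0+C'\xi_i+\gamma\Phi^{(i)}_{L_i}(x).
\]
Here $C'$ is a constant, the $\xi_i$ are standard normal variables,
$\Phi^{(i)}_{L_i}$ is a copy of $\Phi_{L_i}$, and all of these are
independent. The convexity inequality gives
\[
\E|Z-1|\le\E\bigl|e^{\sqrt{\theta_L}\,\xi_0-\theta_L/2}-1\bigr|
+\E\Bigl|\frac1n\sum_{i=1}^n
e^{C'\xi_i-C'^2/2}Z(\gamma\Phi^{(i)}_{L_i})-1\Bigr|.
\]
The summands are independent, have mean one, and come from a fixed
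uniformly integrable family. Truncation and Chebyshev's inequality show
that the last term is at most $\eta/2$ for large $n$, uniformly in $L$. We
fix such an $n$ and then take $L$ large.
\end{proof}

\section{Stability theorems}\label{sec:3}

For $\xi\in L^1(\PP)$, put
\[
d_t(\xi)=\E\bigl|\E[\xi\,|\,\cY_t\vee\sigma(X(t))]-\E[\xi\,|\,\cY_t]\bigr|.
\]
The Bayes formula gives $\E_{\Q}\|\pi^{\Q}_t-\pi_t\|=d_t(d\Q/d\PP)$. The
functional $d_t$ is a seminorm, and
\begin{equation}\label{eq:3.1}
d_t(\xi)\le2\sup_{|\Psi|\le1}\E\bigl[\xi\,\Psi(X(t),Y|_{[0,t]})\bigr]
\le2\E|\xi| .
\end{equation}
We say that $\xi$ is \textit{forgotten} if $d_t(\xi)\to0$. The forgotten
variables form a closed subspace of $L^1$. This subspace is invariant under
multiplication by bounded $\cY_s$-measurable variables, for each
$s<\infty$. Moreover, $d_t(\xi)$ depends only on
$\E[\xi\,|\,\sigma(X)\vee\cY_\infty]$. Hence the filter is stable if and
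only if, for every $s$, all bounded functions of $X|_{(-\infty,s]}$ are
forgotten.

We shall use Berbee's coupling lemma \cite{Be} in the following form. On an
extension of the probability space there is a copy $X'$ of $X$ which is
independent of $X|_{(-\infty,0]}$ and agrees with $X$ on $[\ell,\infty)$
with probability at least $1-\beta(\ell)$. The lemma provides
$X'|_{[\ell,\infty)}$, and the rest of $X'$ is drawn from its conditional
law with fresh randomness. The same statement holds with time reversed. We
always write $S'=h(X')$.

\subsection{Information about the noise}\label{sec:3.1}

In this subsection, $X$ is absolutely regular and $(N_b)$ holds for some
$b\ge0$. For $t\ge K$, let $\pi_{t,K}$ be the conditional law of $X(t)$
given the increments of $Y$ on $[t-K,t]$. We define $\pi^{\Q}_{t,K}$ in the
same way under $\Q$.

\begin{lem}\label{lem:3.1}
We have $e(K):=\sup_{t\ge K}\E\|\pi_t-\pi_{t,K}\|\to0$ as $K\to\infty$.
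\end{lem}

\begin{proof}
Define $Y^-=(Y(t))_{t\le0}$ by (\ref{eq:1.3}). We first show that the law
of $(X(0),Y^-)$ is absolutely continuous with respect to the product of its
marginals. Let $D$ be a null set of the product. Take a copy $X'$ that is
independent of $X(0)$ and agrees with $X$ on $(-\infty,-\ell]$ with
probability at least $1-\beta(\ell)$, with $V$ independent of $(X,X')$. Let
$Y'=IS'+V$. The pair $(X(0),Y'^-)$ has the product law, so it almost surely
avoids $D$. On the coupling event,
\[
Y^-=Y'^-+I[(S-S')1_{[-\ell,0]}].
\]
By Lemma \ref{lem:2.2}(ii), the conditional laws of $Y^-$ and $Y'^-$ given
$(X,X')$ are equivalent on this event. Thus
$\PP((X(0),Y^-)\in D)\le\beta(\ell)$. Letting $\ell\to\infty$ proves the
claim.

Let $\varphi(x,y)$ be the density. Let $\varphi_K$ be its conditional
expectation given $(x,y|_{[-K,0]})$ under the product measure. By
stationarity, $\E\|\pi_t-\pi_{t,K}\|=\|\varphi_t-\varphi_K\|_{L^1}$. The
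martingale convergence theorem finishes the proof.
\end{proof}

Put $\cN=\sigma(V)\vee\cY_\infty$. This $\sigma$-field is generated by $V$
and by $S|_{[0,\infty)}$, the latter regarded as a locally integrable
function.

\begin{prop}\label{prop:3.2}
Every integrable $\cN$-measurable variable is forgotten.
\end{prop}

\begin{proof}
Let $\xi=\exp\{G-\frac12\E[G^2]\}$, with $G$ in the Gaussian space of $V$.
Products of such variables with bounded $\cY_s$-measurable variables,
$s<\infty$, span a dense subspace of $L^1(\cN)$. So it suffices to treat
$\xi$.

Let $d\Q=\xi\,d\PP$. Under $\Q$, the noise is still independent of $X$ and
is shifted by a deterministic function. Such a shift does not change the
observation $\sigma$-fields. Hence
\[
\E_{\Q}\|\pi^{\Q}_t-\pi^{\Q}_{t,K}\|=\E\|\pi_t-\pi_{t,K}\|\le e(K).
\]
The Cauchy--Schwarz inequality gives
\[
\E_{\Q}\|\pi_t-\pi_{t,K}\|\le\bigl(2e(K)\E[\xi^2]\bigr)^{1/2}.
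\]
Finally, let $\mathcal V_s$ be the $\sigma$-field of the increments of $V$
on $[s,\infty)$. Both $X(t)$ and the increments of $Y$ on $[t-K,t]$ are
measurable with respect to $\sigma(X)\vee\mathcal V_{t-K}$. By the Bayes
formula and the independence of $X$ and $V$,
\[
\E_{\Q}\|\pi^{\Q}_{t,K}-\pi_{t,K}\|
\le2\,\E\bigl|\E[\xi\,|\,\mathcal V_{t-K}]-1\bigr|.
\]
We have $\E[\xi\,|\,\mathcal V_s]=\exp\{G_s-\frac12\E[G_s^2]\}$ with
$G_s=\E[G\,|\,\mathcal V_s]$, and $G_s\to0$ in $L^2$ by Lemma
\ref{lem:2.2}(iii). So the last bound tends to zero as $t\to\infty$. We add
the three bounds and let first $t$ and then $K$ tend to infinity.
\end{proof}

\subsection{General result}\label{sec:3.2}

Let $a\ge0$ and $\eta>0$. An \textit{$(a,\eta)$-restart} consists of a
number $\ell\ge1$, two copies $X,X'$ of the signal on one probability
space, and a real random variable $\kappa$, with the following properties:
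\begin{enumerate}
\item[(R1)] $X'$ is independent of $X|_{(-\infty,0]}$;
\item[(R2)] $\kappa$ is a measurable function of $X|_{(-\infty,0]}$ and of
$S'|_{[-\ell,0]}\in L^2[-\ell,0]$;
\item[(R3)] with probability at least $1-\eta$, we have $X=X'$ on
$[\ell,\infty)$ and
\[
\Bigl|\kappa+\int_0^\ell(S'(t)-S(t))\,dt\Bigr|\le a .
\]
\end{enumerate}

\begin{thm}\label{thm:3.3}
Let $X$ be absolutely regular. Suppose that for every $\eta>0$ there are
$a,b\ge0$ with $a^2b<2\pi$ such that $(N_b)$ holds and an
$(a,\eta)$-restart exists. Then the filter is stable.
\end{thm}

\begin{proof}
Let $\xi$ be a function of $X|_{(-\infty,s]}$ with $|\xi|\le1$. Fix
$\eta>0$ and take $a$, $b$ and a restart as in the statement. The function
\[
k=(S'-S)1_{[0,\ell]}+\kappa1_{[0,1]}
\]
is a random element of $H_w$. By tightness, there is a compact set $\cK$ as
in Proposition \ref{prop:2.3}, containing $0$, such that the event
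\[
\Gamma=\{k\in\cK,\ X=X'\text{ on }[\ell,\infty)\}
\]
has probability at least $1-2\eta$. Take $(p_m)$ from that proposition,
with $m_0=s\vee\ell$. Let $M$ have the law $(p_m)$, and let $M$, $V$ and
$(X,X')$ be independent.

We now replace $X$ and $X'$ by $X(\cdot-M)$ and $X'(\cdot-M)$ and keep the
same letters. The objects $k$, $\kappa$ and $\Gamma$ are left unchanged,
while $S$, $S'$, $Y$ and $\xi$ refer to the shifted processes. By
stationarity, $X$ is a copy of the signal that is independent of $M$. By
(R1), $X'$ is a copy that is independent of
\[
\Xi=\bigl(M,(X(M+u))_{u\le0}\bigr).
\]
Put
\[
r=(S-S')1_{[0,M)}+\kappa1_{[M,M+1]},\qquad \widetilde Y=IS'+Ir+V .
\]
On $\Gamma$, we have $S'+r=S+k(\cdot-M)$ almost everywhere on $[0,\infty)$.
On $\Gamma$ we also have $X'(t)=X(t)$ for
$t\ge T:=\ell+\max\{m:p_m>0\}$.

Given $X$, the variable $M$ has the law $(p_m)$, and $1_\Gamma k$ takes its
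values in $\cK$. We average (\ref{eq:2.3}) over independent choices of the
$k_m$ from the conditional laws of $1_\Gamma k$ given $X$ and $M=m$. This
shows that the conditional law of $V+I[1_\Gamma k(\cdot-M)]$ given $X$ is
within $\eta$ of the law of $V$. Hence, for $t\ge T$ and $|\Psi|\le1$,
\begin{equation}\label{eq:3.2}
\bigl|\E[\xi\,\Psi(X(t),Y|_{[0,t]})]
-\E[\xi\,\Psi(X'(t),\widetilde Y|_{[0,t]})]\bigr|
\le\eta+2\PP(\Gamma^c)\le5\eta .
\end{equation}

Since $M\ge s$, the variable $\xi$ is a function of $\Xi$. Since $M\ge\ell$,
property (R2) shows that $r$ is a function of $\Xi$ and $S'|_{[0,\infty)}$.
Also, $r$ is almost surely a compactly supported element of $H_w$. By Lemma
\ref{lem:2.2}(ii), the conditional law of $V+Ir$ on $[0,\infty)$ given
$(\Xi,X')$ has a density $\Lambda(\Xi,S'|_{[0,\infty)},\cdot)$ with respect
to the law of $V$. We take $\Lambda$ jointly measurable and put
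\[
\zeta=\int\xi(z)\,\Lambda(z,S|_{[0,\infty)},V)\,\PP(\Xi\in dz).
\]
This variable is integrable and $\cN$-measurable. Since $\Xi$, $X'$ and $V$
are independent, we have, for all $t$ and $\Psi$,
\[
\E[\xi\,\Psi(X'(t),\widetilde Y|_{[0,t]})]
=\E[\zeta\,\Psi(X(t),Y|_{[0,t]})].
\]
Now (\ref{eq:3.1}) and (\ref{eq:3.2}) give $d_t(\xi-\zeta)\le10\eta$ for
$t\ge T$. By Proposition \ref{prop:3.2}, $\limsup_td_t(\xi)\le10\eta$.
Since $\eta$ is arbitrary, $\xi$ is forgotten.
\end{proof}

We can now prove the first main result.

\begin{thm}\label{thm:3.4}
Let $X$ be absolutely regular, and suppose that $(N_b)$ holds for every
$b>0$. Then the filter is stable. In particular, it is stable under
$(N_0)$.
\end{thm}

\begin{proof}
Given $\eta>0$, choose $\ell\ge1$ with $\beta(\ell)\le\eta/2$. Take
Berbee's coupling and $\kappa=0$. Choose $a>0$ such that
$\PP(|\int_0^\ell(S'-S)|>a)\le\eta/2$. This is an $(a,\eta)$-restart, and
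Theorem \ref{thm:3.3} applies with $b=\pi/a^2$.
\end{proof}

For a Markov signal, the initial law need not be absolutely continuous.

\begin{cor}\label{cor:3.5}
Let $X$ be an absolutely regular Markov process with transition function
$P_t$ and invariant law $\mu$, and assume $(N_0)$ with weight $w$. Let
$X^\nu$ be the process with initial law $\nu$, independent of $V$, and let
$\pi^\nu_t$ be its filter. Suppose that $\|\nu P_t-\mu\|\to0$ and that
$h(X^\nu)1_{[0,s]}\in H_w$ almost surely for every $s$. Then
$\E^\nu\|\pi_t^\nu-\pi_t\|\to0$, where both filters are applied to the
observations of $X^\nu$.
\end{cor}

\begin{proof}
In both models the law of $Y|_{[0,t]}$ is equivalent to that of
$V|_{[0,t]}$, so $\pi_t$ is well defined. Given $\eta>0$, couple $X^\nu$
with $X$ so that they agree on some $[s,\infty)$ with probability at least
$1-\eta$. Let $\Q$ be the joint law of $X$ and of the noise
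$V+I[(h(X^\nu)-S)1_{[0,s]}]$ on $[0,\infty)$. By Lemma \ref{lem:2.2}(ii),
$\Q\ll\PP$. For $t\ge s$, the laws of $(Y|_{[0,t]},X(t))$ under $\Q$ and
under $\PP^\nu$ differ by at most $2\eta$ in norm. In either model, the
mean distance from the true filter to $\pi_t$ equals
\[
\bigl\|\mathrm{Law}(Y|_{[0,t]},X(t))-\mathrm{Law}(Y|_{[0,t]})\otimes\pi_t\bigr\|.
\]
Hence $\E^\nu\|\pi^\nu_t-\pi_t\|\le4\eta+\E_{\Q}\|\pi^{\Q}_t-\pi_t\|$, and
Theorem \ref{thm:3.4} completes the proof.
\end{proof}

\begin{ex}
Let $X$ be an irreducible finite Markov chain, and let $h$ be arbitrary.
Let $V$ be a positive multiple of the noise (\ref{eq:1.2}), or of a
fractional Brownian motion with any $H\in(0,1)$. By Example \ref{ex:2.1},
Corollary \ref{cor:3.5} applies to every initial law. The same is true of a
diffusion with locally bounded coefficients and a locally Lipschitz sensor,
if $\|P_t(x,\cdot)-\mu\|\to0$ for all $x$.
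\end{ex}

\section{A phase transition}\label{sec:4}

Consider a stationary renewal process on $\R$ whose gaps are distributed as
one plus a standard exponential variable. Let $A(t)$ be the minimum of $1$
and the time elapsed since the last point. Let $B(t)\in\{0,1\}$ change its
value at each point, with $B(0)$ uniform and independent of the points. The
\textit{flip-flop} is the strong Markov process
\[
X(t)=(B(t),A(t))\in\{0,1\}\times[0,1].
\]
From every state, the probability of being at $(0,1)$ three time units
later is at least $(1-e^{-1})e^{-3}$. So $X$ is uniformly ergodic, and in
particular absolutely regular.

For an integer $R\ge2$, we use the bounded sensor
\[
h_R(X(t))=R\,1_{\{A(t)<1/R\}}.
\]
Each switch thus produces a pulse of length $1/R$ and area one. For
$t\ge0$, let $N(t)$ be the sum of $B(0)$ and the number of points in
$(0,t]$. Put
\begin{equation}\label{eq:4.1}
\Theta(t)=N(t)-(1-RA(t))_+ .
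\end{equation}
Then $\Theta(t)-\Theta(0)=IS(t)$, and $e^{i\pi\Theta(t)}$ is a function of
$X(t)$, which we denote by $\chi(X(t))$. Let
$\Q_0=\PP(\,\cdot\,|\,X(0)=(0,1))$. The conditioning event has probability
$1/4$, and $\Theta(0)=0$ on it.

\begin{thm}\label{thm:4.1}
Assume $(\ref{eq:1.5})$, and consider the flip-flop with the sensor $h_R$.
\begin{enumerate}
\item[(i)] If $c>1/(8\pi)$, then the filter is stable for every $R\ge2$.
\item[(ii)] If $c<1/(8\pi)$, then there is a constant $C$, depending only
on $f$, such that for all sufficiently large $R$,
\[
\inf_{t\ge0}\E_{\Q_0}\|\pi_t^{\Q_0}-\pi_t\|\ge1-\frac CR .
\]
In particular, the filter is unstable for all sufficiently large $R$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Choose $b$ with $1/c<b<8\pi$. Condition $(N_b)$ holds by Example
\ref{ex:2.1}. By Theorem \ref{thm:3.3}, it suffices to construct a
$(\frac12,\eta)$-restart for every $\eta>0$.

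Start with two independent stationary flip-flops $X$ and $X'$. For $j\ge2$,
let $T_j$ and $T_j'$ be the times at which $N$ and $N'$ reach $j$. The
sequence $T_j-T'_j$ is a random walk with symmetric continuous steps, so it
almost surely changes sign. If it changes sign between $j$ and $j+1$, then
one of the intervals $[T_j+1,T_{j+1})$ and $[T'_j+1,T'_{j+1})$ contains the
other. Hence the stopping time
\[
\tau=\inf\{t\ge0:N(t)=N'(t),\ A(t)=A'(t)=1\}
\]
is finite. We redefine $X$ to be equal to $X'$ after $\tau$. By the strong
Markov property, $X$ is still a stationary flip-flop, and (R1) holds.

Choose $\ell\ge1$ with $\PP(\tau>\ell)\le\eta$. On $\{\tau\le\ell\}$ we
have $\Theta(\ell)=\Theta'(\ell)$, and so
\[
\int_0^\ell(S'-S)\,dt=\Theta(0)-B'(0)+(1-RA'(0))_+ .
\]
The last term can be read off from $S'|_{[-1,0]}$. Therefore
\[
\kappa=\tfrac12-\Theta(0)-(1-RA'(0))_+
\]
satisfies (R2). On $\{\tau\le\ell\}$ we get
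$\kappa+\int_0^\ell(S'-S)\,dt=\frac12-B'(0)=\pm\frac12$, which is (R3).

(ii) Under $\PP$, the bit $B(0)$ is uniform and independent of $(A,Y)$.
Changing it changes the sign of $\chi(X(t))$. Hence $\pi_t(\chi)=0$.

Under $\Q_0$, let $(X,V)$ and $(X',V')$ be conditionally independent and
identically distributed given $\cY_t$. By Proposition \ref{prop:5.1} below,
$\Theta(t)=\Theta'(t)$ with probability at least $1-C/R$. Therefore
\[
\E_{\Q_0}\|\pi_t^{\Q_0}-\pi_t\|\ge\E_{\Q_0}|\pi^{\Q_0}_t(\chi)|^2
=\E_{\Q_0}\bigl[e^{i\pi(\Theta(t)-\Theta'(t))}\bigr]\ge1-\frac{2C}R .
\qedhere
\]
\end{proof}

\begin{cor}\label{cor:4.2}
Assume $(\ref{eq:1.5})$. The filter is stable for every absolutely regular
signal and every bounded sensor if and only if $c=\infty$.
\end{cor}

\begin{proof}
If $c=\infty$, apply Example \ref{ex:2.1} and Theorem \ref{thm:3.4}. If
$c<\infty$, choose $K>0$ with $c/K^2<1/(8\pi)$. Observing $Kh_R(X)$ in the
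noise $V$ is equivalent to observing $h_R(X)$ in the noise $V/K$, and
Theorem \ref{thm:4.1}(ii) applies.
\end{proof}

\begin{cor}\label{cor:4.3}
Assume $(\ref{eq:1.5})$ with $0<c<\infty$. Consider the flip-flop with the
sensor $h_R$ and the noise $\varepsilon V$, where $\varepsilon>0$. There is
a number $\varepsilon_R\in[0,(8\pi c)^{-1/2}]$ such that the filter is
unstable for $\varepsilon<\varepsilon_R$ and stable for
$\varepsilon>\varepsilon_R$. Moreover,
\[
\lim_{R\to\infty}\varepsilon_R=(8\pi c)^{-1/2}.
\]
\end{cor}

\begin{proof}
In view of Theorem \ref{thm:4.1}, we only need to show that stability is
preserved when $\varepsilon$ increases. Split a bounded function $\xi$ of
$X$ into its even and odd parts under the map $B\mapsto1-B$.

Let $\xi$ be even, that is, a function of $A$. For $t\ge1$, we have
$\cY_t\vee\sigma(X(t))\subset\cN\vee\sigma(B(0))$, and $B(0)$ is
independent of $(A,V)$. Hence $d_t(\xi)=d_t(\E[\xi\,|\,\cN])$. This tends
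to zero for every $\varepsilon>0$ by Proposition \ref{prop:3.2}.

Let $\xi$ be odd. Then $\E[\xi\,|\,\cY_t]=0$, so
$d_t(\xi)=\E|\E[\xi\,|\,\cY_t\vee\sigma(X(t))]|$. Increasing $\varepsilon$
amounts to adding an independent noise to $Y$. By Jensen's inequality,
this cannot increase $d_t(\xi)$.
\end{proof}

\begin{ex}
Put $q=0$ in (\ref{eq:1.2}) and average the spectral density over
$p\in(0,1)$. This gives
\[
f(\lambda)=|\lambda|\arctan\frac1{|\lambda|},\qquad
\E[V(t)^2]=\int_0^1\frac{1-e^{-p|t|}}p\,dp .
\]
The variance is asymptotic to $t$ as $t\downarrow0$ and to $\log t$ as
$t\to\infty$. Here $c=\pi/2$, so the critical noise levels satisfy
$\varepsilon_R\le1/(2\pi)$ and $\varepsilon_R\to1/(2\pi)$.
\end{ex}

\begin{rem}
We do not determine whether $\varepsilon_R$ equals its limit for finite
$R$, nor what happens at $\varepsilon=\varepsilon_R$.
\end{rem}

\section{Recovering the number of pulses}\label{sec:5}

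It remains to prove the following estimate. It says that the number of
pulses in $[0,t]$ can be recovered with an error probability that is small
uniformly in $t$, even when the variance of $V(t)$ is unbounded.

\begin{prop}\label{prop:5.1}
Suppose that $f$ is bounded and that
$\limsup_{\lambda\to0}f(\lambda)/|\lambda|<1/(8\pi)$. There is a constant
$C$, depending only on $f$, with the following property for all
sufficiently large $R$ and all $t\ge0$. If $(X,V)$ and $(X',V')$ are
conditionally independent and identically distributed given $\cY_t$ under
$\Q_0$, then
\[
\Q_0(\Theta(t)\ne\Theta'(t))\le C/R .
\]
\end{prop}

We prepare the proof with two lemmas. Choose $c_1$ strictly between the
upper limit above and $1/(8\pi)$. Then choose $\eta>0$ and an integer
$n\ge4$ such that
\begin{equation}\label{eq:5.1}
8\pi c_1(1+\eta)\le1-3\eta,\qquad(1-1/n)(1+2\eta)\ge1+\eta .
\end{equation}
In this section, $C$ denotes constants that depend only on $f$, $c_1$,
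$\eta$ and $n$, and $R$ is large in terms of these quantities.

From now on we measure time in units of $1/R$. The pulses then have length
and height one, and their starting points are at least $R$ apart. The
spectral density becomes $f(R\lambda)/R$, which is at most
\[
\min\{c_1|\lambda|+CR\lambda^2,\ C/R\}.
\]
Let $g$ be balanced and supported in $[0,t]$. Write
$\langle g,V\rangle=\int g(x)V(x)\,dx$ and $v(g)=\E[\langle g,V\rangle^2]$.
By (\ref{eq:1.1}) and (\ref{eq:2.1}),
\begin{equation}\label{eq:5.2}
v(g)\le\frac{c_1}\pi\,\cE(g,g)+CR\int g^2,\qquad
v(g)\le\frac CR\int(Ig)^2 .
\end{equation}

The two copies produce the same observations on $[0,t]$. Hence
\[
U:=\Theta-\Theta'=V'-V\qquad\text{on }[0,t].
\]
The function $U$ is $1$-Lipschitz, and $U(0)=0$. Each of $V$ and $V'$ has
the original Gaussian law. The Cauchy--Schwarz inequality therefore gives
$\E_{\Q_0}e^{\langle g,U\rangle}\le e^{2v(g)}$, and so
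\begin{equation}\label{eq:5.3}
\Q_0(\langle g,U\rangle\ge a)\le\exp\{-a+2v(g)\}.
\end{equation}

A \textit{cell} is an interval $[j,j+1]\subset[0,t]$ with $j$ an integer.
Two cells are \textit{close} if their indices differ by at most $5$. A cell
is \textit{free} if its interior meets no pulse of either copy. On a free
cell, $U$ is a constant integer. Five consecutive cells meet at most one
pulse of each copy, so at least one of them is free. A \textit{slip} is a
pair of close free cells $J,J'$ on which $U$ has different values. We apply
(\ref{eq:5.3}) with $g=\pm\sqrt R\,(1_J-1_{J'})$ and $a=\sqrt R$, and use
the second bound in (\ref{eq:5.2}). This gives
\begin{equation}\label{eq:5.4}
\Q_0(J,J'\text{ form a slip})\le Ce^{-\sqrt R}.
\end{equation}

For $k\ge0$, we define
\begin{gather*}
R_k=8^kR,\qquad\rho_k=R_k^n,\qquad L_0=R,\qquad L_{k+1}=\rho_kL_k,\\
\delta_0=24/R,\qquad\delta_{k+1}=\delta_k+2/R_k .
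\end{gather*}
Then $\delta_k\le27/R\le\eta/16$. A \textit{$k$-site} is a multiple $x$ of
$L_k$ whose \textit{window} $[x-4L_k,x+4L_k]$ lies in $[0,t]$. Its
\textit{core} is $[x-L_k,x+L_k]$. The site is \textit{flat} if there is an
integer $m$, called its \textit{level}, such that
\[
\frac1{2L_k}\int_{x-L_k}^{x+L_k}|U(y)-m|\,dy\le\delta_k .
\]
Since $\delta_k<1/4$, the level is unique, and neighboring flat $k$-sites
have the same level. The core of a $(k+1)$-site is tiled by the cores of
$\rho_k$ $k$-sites. For a $k$-site $z$, put
\[
g_{k,z}(y)=\frac2{y-z}\,1_{\{R_kL_k\le|y-z|\le L_{k+1}\}},\qquad
\Lambda_k=\log\frac{\rho_k}{R_k}.
\]
This function tests whether $U$ has a step near $z$.

We next define \textit{witnesses}, by induction on $k$. A witness is a
finite rooted tree in which each node $u$ carries a balanced function $g_u$
and a number $a_u$. A witness at a $0$-site is a single node, with
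\[
g_u=\sqrt R\,(1_J-1_{J'}),\qquad a_u=\sqrt R,
\]
where $J,J'$ are distinct close cells in the core. We call this a node of
scale $0$. A witness at a $(k+1)$-site $x$ has a root $u$ of scale $k+1$,
of one of three types.
\begin{enumerate}
\item[(a)] The root has no children, $a_u=R_k^2$ and $g_u=1_J-1_{J'}$,
where $J,J'$ are distinct cells in the window of $x$.
\item[(b)] We have $g_u=0$ and $a_u=0$. The root is joined to witnesses at
two $k$-sites $z,z'$ within distance $3L_{k+1}$ of $x$, with
$|z-z'|\ge R_kL_k$.
\item[(c)] We have $g_u=\pm g_{k,z}$ and $a_u=(2-\eta)\Lambda_k$, where $z$
is a $k$-site in the core of $x$. The root is joined to a witness at $z$.
\end{enumerate}
A witness at a $k$-site has fewer than $2^{k+1}$ nodes, and all its
functions are supported in the window of that site. We say that the witness
\textit{occurs} if $\langle g_u,U\rangle\ge a_u$ for all its nodes $u$.

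\begin{lem}\label{lem:5.2}
If a site is not flat, then some witness at that site occurs.
\end{lem}

\begin{proof}
Suppose that no witness occurs at a given $0$-site. Then its core contains
no slip, so $U$ has a single integer value $m$ on the free cells of the
core. The core meets at most three pulses of each copy. Hence it has at
most $12$ other cells, and $|U-m|\le4$ on them. The site is therefore flat,
with level $m$.

Assume the lemma at scale $k$, and suppose that no witness occurs at the
$(k+1)$-site $x$. If all $k$-sites in the core of $x$ are flat, then they
have a common level, and $x$ is flat. Otherwise, let $z$ be a $k$-site in
the core that is not flat. No witness of type (b) occurs, so all $k$-sites
in
\[
[x-3L_{k+1},\,z-R_kL_k]\quad\text{and}\quad[z+R_kL_k,\,x+3L_{k+1}]
\]
are flat. Let $m_-$ and $m_+$ be the common levels in these two intervals.
Dividing the support of $g_{k,z}$ into intervals of length $L_k$, we find
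\[
|\langle g_{k,z},U\rangle-2(m_+-m_-)\Lambda_k|
\le8\delta_k\sum_{j=R_k}^{\rho_k-1}\frac1j
\le16\delta_k\Lambda_k\le\eta\Lambda_k .
\]
No witness of type (c) occurs, so $m_+=m_-=:m$.

No witness of type (a) occurs, and $U$ is $1$-Lipschitz. So the oscillation
of $U$ on the window of $x$ is at most $R_k^2+1$, and $|U-m|\le2R_k^2$
there. Of the $\rho_k$ tiles of the core of $x$, at most $R_k$ have their
center at distance less than $R_kL_k$ from $z$. The others are cores of
flat sites of level $m$. Thus the mean of $|U-m|$ over the core of $x$ is
at most $\delta_k+2R_k^3/\rho_k\le\delta_{k+1}$.
\end{proof}

\begin{lem}\label{lem:5.3}
The probability that a given $k$-site is not flat is at most $\rho_k^{-3}$.
\end{lem}

\begin{proof}
We first show that the functions of a witness are almost orthogonal. Let
$u\ne u'$ be nodes with nonzero functions, and let their last common
ancestor, which may be one of them, have scale $j+1$. By (b) and (c), one
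of the two functions is supported in the window of a $j$-site, and the
other is supported at distance at least $(R_j-8)L_j$ from that window. In
particular, the supports are disjoint. If $u$ and $u'$ have positive
scales, both functions have $L^1$-norm at most $4\log\rho_j$. Since they
have integral zero, (\ref{eq:2.1}) gives
\[
|\cE(g_u,g_{u'})|\le(4\log\rho_j)^2\,\frac8{R_j-8}.
\]
At most $4^{j+2}$ ordered pairs have a given last common ancestor of scale
$j+1$. As $R_j=8^jR$, their total contribution is at most one for large
$R$, uniformly in $j$.

Write $\sum_ug_u=g^0+g^1$, where $g^0$ collects the nodes of scale $0$.
Then
\[
v(g^0+g^1)\le(1+\eta^{-1})v(g^0)+(1+\eta)v(g^1).
\]
We use the second bound in (\ref{eq:5.2}) for $g^0$, noting that the
primitives of its summands have disjoint supports. We use the first bound
for $g^1$. By (\ref{eq:5.3}), the witness occurs with probability at most
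$\prod_u\omega_u$. Here $\omega_u=Ce^{-\sqrt R}$ at scale $0$, and at
positive scales
\begin{equation}\label{eq:5.5}
\omega_u=C\exp\Bigl\{-a_u+\frac{2c_1(1+\eta)}\pi\,\cE(g_u,g_u)
+CR\int g_u^2\Bigr\}.
\end{equation}

We evaluate (\ref{eq:5.5}) at scale $k+1$. For type (b), $\omega_u=C$. For
type (a), we have $\cE(g_u,g_u)\le3+2\log(8L_{k+1})$ and $\int g_u^2=2$, and
there are at most $(8L_{k+1})^2$ choices of the cells. Since
$\log L_{k+1}\le C(\log R_k)^2$ and $a_u=R_k^2$, the sum of these weights
is at most $\rho_k^{-4}$ for large $R$.

For type (c), let $\mathrm{Si}(x)=\int_0^xy^{-1}\sin y\,dy$. The function
$\mathrm{Si}(x)-\frac\pi21_{\{x>1\}}$ is bounded in absolute value by
$C\min(x,1/x)$. Hence it lies in $L^1\cap L^2$ for the measure $dx/x$, and
\[
\cE(g_{k,z},g_{k,z})
=16\int_0^\infty\bigl(\mathrm{Si}(\lambda L_{k+1})
-\mathrm{Si}(\lambda R_kL_k)\bigr)^2\frac{d\lambda}\lambda
\le4\pi^2\Lambda_k+C .
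\]
Moreover, $R\int g_{k,z}^2\le8R/(R_kL_k)\le1$. By (\ref{eq:5.1}),
\begin{equation}\label{eq:5.6}
\omega_u\le C\exp\{-(2-\eta-8\pi c_1(1+\eta))\Lambda_k\}
\le Ce^{-(1+2\eta)\Lambda_k}\le C\rho_k^{-1-\eta}.
\end{equation}
This is where the constant $1/(8\pi)$ enters: the weight (\ref{eq:5.6})
more than compensates for the $2\rho_k+1$ possible positions of $z$.

Let $W_k$ be the largest value, over all $k$-sites, of the sum of
$\prod_u\omega_u$ over the witnesses at the site. We have shown that
\[
W_0\le CRe^{-\sqrt R},\qquad
W_{k+1}\le\rho_k^{-4}+C\rho_k^2W_k^2+C\rho_k^{-\eta}W_k .
\]
For large $R$ we have $W_0\le\rho_0^{-3}$. If $W_k\le\rho_k^{-3}$, then
\[
W_{k+1}\le C\rho_k^{-3-\eta}\le8^{-3n}\rho_k^{-3}=\rho_{k+1}^{-3}.
\]
Induction and Lemma \ref{lem:5.2} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:5.1}]
Consider the following three events:
\begin{enumerate}
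\item[(1)] no pulse of either copy meets $[0,t]\cap([0,1]\cup[t-2,t])$;
\item[(2)] there is no slip within distance $20R$ of $0$ or of $t$;
\item[(3)] for every $k$, all $k$-sites within distance $20L_{k+1}$ of $0$
or of $t$ are flat.
\end{enumerate}
Pulses start at rate at most $1/R$, so (1) fails with probability at most
$C/R$. By (\ref{eq:5.4}), (2) fails with probability at most
$CRe^{-\sqrt R}$. By Lemma \ref{lem:5.3}, (3) fails with probability at
most $C\sum_k\rho_k^{-2}$. Thus all three hold with probability at least
$1-C/R$. We show that they imply $U(t)=0$.

If $t<20R$, this follows from (1) and (2). Otherwise, let $K$ be the
largest integer with $20L_K\le t$. Fix $k\le K$. By (3), the $k$-sites
within distance $20L_{k+1}$ of $0$ have a common level $m_k^-$. Likewise,
those within distance $20L_{k+1}$ of $t$ have a common level $m_k^+$.

By (1), (2) and the first paragraph of the proof of Lemma \ref{lem:5.2}, we
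have $m_0^-=U(0)=0$ and $m_0^+=U(t)$. For $k<K$, the core of the first
$(k+1)$-site is tiled by cores of $k$-sites of level $m^-_k$. Hence
$m^-_{k+1}=m^-_k$. The last $(k+1)$-site gives $m^+_{k+1}=m^+_k$ in the
same way. Finally, $t<20L_{K+1}$, so the two families of $K$-sites
coincide, and $m_K^-=m_K^+$. Therefore $U(t)=0$.
\end{proof}

\end{document}
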